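\documentclass[11pt]{article}
\usepackage[a4paper,margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\eps}{\varepsilon}

\newtheorem{thrm}{Theorem}[section]
\newtheorem{prpstn}[thrm]{Proposition}
\newtheorem{lmm}[thrm]{Lemma}

\begin{document}

\title{Almost everywhere convergence of a triangular Newton method\\
for the zeros of Oja's vector field}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
For $A$ positive definite, the full-rank zeros of Oja's vector field
$AX-XX^TAX$ are given, up to an orthogonal change of basis, by the
equations $AX=XT$, $X^TX=I$ with $T$ upper triangular. We prove that
Newton's method for these equations, with full steps and no
normalization, converges quadratically from almost every initial pair
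$(X,T)$. This holds for every real symmetric $n\times n$ matrix with
simple eigenvalues and for any number of columns. For one column the
iteration is the classical Newton method for an eigenpair, and the
eigenvalues need not be simple. In that case, if $\|A\|\le1$ and the
initial point is standard Gaussian, the relative residual falls below
$\tau$ within $O(n\log 2n+\log(1/\tau))$ steps with probability at least
$1-\tau$. Arithmetic is exact, and the limit need not span the principal
subspace.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Fix a real symmetric matrix $A$ of order $n$ and an integer $p$ between
$1$ and $n$. Oja's vector field~\cite{Oja89} is
\begin{equation}\label{eq:F}
F:\rr^{n\times p}\to\rr^{n\times p}:\ X\mapsto AX-XX^TAX .
\end{equation}
When $A$ is positive definite, the full-rank zeros of $F$ are the
orthonormal bases of the $p$-dimensional invariant subspaces of $A$, and
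the flow of $F$ takes every full-rank matrix to one of
them~\cite{YHM94}. The flow thus needs neither a good initial guess nor
an orthogonalization procedure. Its rate, however, is only linear.

Absil, Ishteva, De Lathauwer and Van Huffel~\cite{AIDV09} asked what
Newton's method can do for this problem. The identity $F(XQ)=F(X)Q$, valid
for orthogonal $Q$, makes the full-rank zeros degenerate when $p>1$. They
removed the degeneracy by passing to a quotient manifold and proved local
quadratic convergence, still without orthogonalization. They also observed
something that the local theory does not account for: in a test with
$10^4$ random initial points, every run converged. This raises the
question whether a Newton method, with no safeguard of any kind, can be
proved to find an orthonormal basis of an invariant subspace from almost
every initial point.

The results on Newton's method for such equations that we know of are
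local. This is so for the equations $Ax=\mu x$, $x^Tx=1$ of one eigenpair
and their variants~\cite{AR68,PW79,TDS18}, for the refinement of Schur
decompositions~\cite{BKS23}, and for recent methods that handle
nonisolated zeros~\cite{Zen21} or dispense with
retractions~\cite{XGA26}. Global guarantees are obtained by changing the
iteration. One can follow a homotopy~\cite{ABBCS18}. One can also
normalize $x$ and reset $\mu$ to $x^TAx$ after each step; this gives the
Rayleigh quotient iteration, whose convergence from almost every point is
known from the work of Parlett and Kahan~\cite{Par74} and of Batterson and
Smillie~\cite{BS89}. For the unmodified Newton method the model result is
Barna's theorem~\cite{Bar}: on a polynomial in one variable whose roots
are real and simple, the method converges from almost every real point.
No such statement holds for general complex polynomials~\cite{McM87}.
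Already in two variables the dynamics is intricate~\cite{HP08}, and real
analogues of Barna's theorem have been put forward as
conjectures~\cite{DeL19}.

In this paper, we answer the question affirmatively for all $n$ and $p$,
under the assumption, also made in~\cite{AIDV09}, that the eigenvalues of
$A$ are simple. Instead of forming a quotient, we keep the matrix $X^TAX$
as a separate unknown $T$ and break the symmetry by requiring $T$ to be
upper triangular, as in the Schur form and in Sanger's learning
rule~\cite{San89}. The result is a square system of quadratic equations,
and we show that the ordinary Newton method for this system converges from
almost every point (Theorem~\ref{th:main}). For $p=1$ this is a theorem on
the classical Newton method for an eigenpair. It then holds for every
symmetric matrix, and it comes with a bound on the number of steps that
does not involve the eigenvalue gaps (Theorem~\ref{th:one}). To our
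knowledge both results are new, including the convergence statement for
$p=1$.

The proof for one column combines a decreasing function, which comes from
the residual inequality of Parlett and Kahan, with a volume form that the
Newton map almost doubles. The map is at most two-to-one, and the region
into which a divergent sequence is driven has little volume. The proof for
several columns is by induction on $p$.

\section{Newton's method in triangular form}
\label{sec:newton}

Let $X\in\rr^{n\times p}$, let $T$ be an upper triangular matrix of order
$p$, and put
\begin{equation}\label{eq:G}
G(X,T)=\bigl(AX-XT,\ \tfrac12(X^TX-I)\bigr).
\end{equation}
The second component is symmetric, so $G=0$ is a system of $np+p(p+1)/2$
equations in as many unknowns. Newton's method for it reads as follows.
Here and below, quantities without a subscript belong to step $k$, and the
subscript $+$ stands for $k+1$.

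\medskip
\noindent\fbox{\begin{minipage}{0.96\textwidth}
\textbf{Algorithm 1} (Newton's method for $G$)\\
\textbf{Input:} any $X_0\in\rr^{n\times p}$ and any upper triangular
$T_0\in\rr^{p\times p}$.\\
\textbf{For} $k=0,1,2,\dots$, solve the linear system
\begin{equation}\label{eq:N}
AX_+-X_+T=X(T_+-T),\qquad X^TX_++X_+^TX=I+X^TX
\end{equation}
for $X_+$ and the upper triangular matrix $T_+$.
\end{minipage}}
\medskip

We write $\calN$ for the rational map $w=(X,T)\mapsto w_+$, defined where
$\D G(w)$ is invertible. A \emph{Newton sequence} is an infinite orbit of
$\calN$. It is \emph{regular} if $\D\calN$ is invertible at each of its
points. The quadratic part of $G$ is
$H(Z,\Delta)=(-Z\Delta,\frac12Z^TZ)$. As for any quadratic system
(see~\cite{HP08}), the Newton equation is equivalent to
$G(w_+)=H(w_+-w)$, and differentiation gives
\begin{equation}\label{eq:DN}
\D\calN(w)=-\D G(w)^{-1}\,\D H(w_+-w).
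\end{equation}

The equations for the first $j$ columns do not involve the other columns.
Hence $\D G$ is block triangular. Up to a scaling of rows, its diagonal
blocks are $J(X_{(j)},T_{jj})$, $j=1,\dots,p$, where $X_{(j)}$ consists of
the first $j$ columns of $X$ and
\begin{equation}\label{eq:J}
J(X,\mu)=\begin{bmatrix}A-\mu I&-X\\ X^T&0\end{bmatrix}.
\end{equation}
If $X$ has full rank, then $J(X,\mu)$ is invertible exactly when $\mu$ is
not an eigenvalue of the compression of $A$ to $\col(X)^\perp$, the
orthogonal complement of the column space.

\begin{prpstn}\label{pr:zeros}
Let the eigenvalues of $A$ be simple. The zeros of $G$ are the pairs in
which the columns of $X$ are orthonormal eigenvectors and $T$ is the
diagonal matrix of their eigenvalues. These zeros are nondegenerate.
Almost every initial point generates a regular Newton sequence.
\end{prpstn}

\begin{proof}
At a zero, $T=X^TAX$ is both symmetric and triangular, hence diagonal.
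This gives the first claim, and the criterion for~\eqref{eq:J} gives the
second. Let $(X_*,T_*)$ be a zero. For small $\eta\ne0$, $\D G$ is
invertible at $(2X_*,T_*+\eta I)$, and the Newton step there is
$(-\frac34X_*,-\frac58\eta I)$. The same criterion with $A=0$ shows that
$\D H$ is invertible at this step. By~\eqref{eq:DN}, $\calN$ is therefore a
local diffeomorphism outside a proper algebraic set. Preimages of null
sets are then null, and the last claim follows.
\end{proof}

In particular, $F(X)=0$ at every zero of $G$. If $A$ is also positive
definite, every full-rank zero of $F$ is $XQ$ for such an $X$ and an
orthogonal $Q$. We can now state the results. The Euclidean norm is
$|\cdot|$ and the spectral norm is $\|\cdot\|$.

\begin{thrm}[any number of columns]\label{th:main}
Let $A$ be real symmetric with simple eigenvalues, and let $1\le p\le n$.
For Lebesgue-almost every $(X_0,T_0)$, Algorithm~1 is well defined and
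converges quadratically to a zero of $G$. Moreover, every bounded Newton
sequence converges to a zero of $G$.
\end{thrm}

\begin{thrm}[one column]\label{th:one}
Let $A$ be any real symmetric matrix, let $p=1$, and write $(x,\mu)$ for
$(X,T)$.
\begin{enumerate}
\item For Lebesgue-almost every $(x_0,\mu_0)$, Algorithm~1 is well defined
and converges quadratically to an eigenpair with $|x|=1$.
\item There are absolute constants $c_0,C_0>0$ with the following
property. If $\|A\|\le1$, if $(x_0,\mu_0)$ is a standard Gaussian vector
in $\rr^{n+1}$, and if $k\ge C_0\,n\log 2n$, then
\[
\min_{0\le j\le k}\frac{|Ax_j-\mu_jx_j|}{|x_j|}\le e^{-c_0k}
\]
with probability at least $1-e^{-c_0k}$.
\end{enumerate}
\end{thrm}

Scaling $A$ and $T$ by the same factor commutes with the iteration, so we
assume from now on that $\|A\|\le1$. A Newton sequence that converges to a
nondegenerate zero does so quadratically~\cite[Th.~5.2.1]{DS83}.

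\section{Newton's method for one column}
\label{sec:one}

We use the notation
\[
s=|x|^2,\quad \nu=1+|\mu|,\quad z=x_+-x,\quad \delta=\mu_+-\mu,\quad
R=\frac{|(A-\mu I)x|}{|x|},\quad V=\frac{R}{|x|}.
\]
Some eigenvalue lies within $R$ of $\mu$, so $\nu\le2+R$. For $p=1$,
equation~\eqref{eq:N} is the case $f=0$ of
\begin{equation}\label{eq:step}
(A-\mu I)x_+=\delta x+f,\qquad 2x^Tx_+=1+s .
\end{equation}
The error term $f$ will be needed in Section~\ref{sec:many}. An equivalent
form is
\begin{equation}\label{eq:res}
(A-\mu_+I)x_+=-\delta z+f,\qquad |z|^2=s_+-1 .
\end{equation}
The second equation of~\eqref{eq:step} implies
\begin{equation}\label{eq:half}
|x_+|\ge\max\{1,|x|/2\}.
\end{equation}
Put $e=|f|/|x_+|$. Multiplying the first equation of~\eqref{eq:step} by
$x^T$ and using the symmetry of $A$, and then using~\eqref{eq:res}, we
obtain
\begin{equation}\label{eq:PK}
\frac{|\delta|\,|x|}{|x_+|}\le R+e,\qquad
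R_+\le(R+e)\frac{|z|}{|x|}+e .
\end{equation}

We first show that a small residual forces convergence, however large
$|x|$ may be.

\begin{lmm}\label{lm:capture}
Let the eigenvalues of $A$ be simple, and let $(x_k,\mu_k)$
satisfy~\eqref{eq:step} with $e_k=o(\nu_k)$. If $\liminf R_k=0$, or if the
sequence is bounded, then it converges to an eigenpair with $|x|=1$.
\end{lmm}

\begin{proof}
Let $k\ge1$, so that $s\ge1$. If the sequence is bounded, then $e_k\to0$,
and~\eqref{eq:PK} gives $V_+\le(V+e)(1-1/s_+)^{1/2}+e$. Hence $V_k\to0$
and $R_k\to0$. So assume $\liminf R_k=0$.

Let $\varphi<\pi/2$ be the angle between $x$ and $x_+$. Decomposing $z$
along $x$ and its complement gives
\begin{equation}\label{eq:angle}
s_+-1=|z|^2=\frac{(s-1)^2}{4s}+\frac{(s+1)^2}{4s}\tan^2\varphi
\le\frac{s-1}4+s\tan^2\varphi .
\end{equation}
By~\eqref{eq:step} and~\eqref{eq:PK}, $|(A-\mu I)x_+|\le(R+2e)|x_+|$. If
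$R+e$ is small, $x$ and $x_+$ are therefore close in direction to the same
eigenvector, and $\tan\varphi\le C(R+e)$ with $C$ depending only on $A$.
For $R+e$ small enough, \eqref{eq:angle} gives $|z|\le\frac34|x|$, so that
$R_+\le\frac34R+2e$. As long as $R_k\le1$ we have $\nu_k\le3$ and
$e_k=o(1)$. Starting from a large $k$ with $R_k$ small, we conclude that
$R_k\to0$ and $\varphi_k\to0$. By~\eqref{eq:angle}, $s_k\to1$ and
$z_k\to0$. There are finitely many unit eigenvectors, so $x_k$ converges
to one of them, and $\mu_k$ converges to its eigenvalue.
\end{proof}

In the rest of this section $f=0$. After an orthogonal change of
coordinates, $A=\mathrm{diag}(\lambda_1,\dots,\lambda_n)$, where
repetitions are allowed. The coordinates of $x$ are written $x^i$. Call
$(x,\mu)$ \emph{generic} if $\D G(x,\mu)$ is invertible, $\mu$ is not an
eigenvalue, no $x^i$ vanishes, $s\ne1$ and $x^T(A-\mu I)x\ne0$. At a
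generic point, $\delta\ne0$, $z\ne0$ and
\begin{equation}\label{eq:coord}
x_+^i=\frac{\delta}{\lambda_i-\mu}\,x^i .
\end{equation}

\begin{lmm}\label{lm:volume}
At a generic point, the Jacobian of $\calN$ with respect to the measure
\[
\omega=\frac{dx\,d\mu}{(1+|x|^2)\,|x^1\cdots x^n|}
\]
equals $2(s_+-1)/(s_++1)$.
\end{lmm}

\begin{proof}
By Schur complements and~\eqref{eq:step},
\[
\det\D G=\det(A-\mu I)\;x^T(A-\mu I)^{-1}x
=\det(A-\mu I)\,\frac{1+s}{2\delta},\qquad
\det\D H(z,\delta)=(-\delta)^{n-1}|z|^2 .
\]
Equations~\eqref{eq:DN}, \eqref{eq:res} and~\eqref{eq:coord} now give
\[
|\det\D\calN|=\frac{2(s_+-1)}{1+s}\prod_{i=1}^n\frac{|x_+^i|}{|x^i|}.
\qedhere
\]
\end{proof}

Thus $\calN$ is a local diffeomorphism on the generic set, whose
complement is null. Almost every initial point therefore generates a
sequence of generic points, and we consider only such sequences.

Call a step \emph{outward} if $x_+^Tz>0$ and \emph{inward} if $x_+^Tz<0$.
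Equality is excluded by~\eqref{eq:res} and genericity. The
equations~\eqref{eq:res} determine $(z,\delta)$ from $(x_+,\mu_+)$ up to a
common sign. Hence \emph{the end point and the type of a step determine
its starting point}.

Put $\kappa=|\delta|\,|x|/(R\,|x_+|)$. By~\eqref{eq:PK} and~\eqref{eq:res},
\begin{equation}\label{eq:V}
\kappa\le1,\qquad R_+=|\delta|\,(1-1/s_+)^{1/2},\qquad
V_+=\kappa\,(1-1/s_+)^{1/2}\,V .
\end{equation}
So $V$ decreases. The next lemma shows that each outward step lowers it by
an absolute factor.

\begin{lmm}\label{lm:drop}
If $k\ge1$ and the step from $k$ to $k+1$ is outward, then
$V_{k+1}^2\le V_{k-1}^2/1.01$.
\end{lmm}

\begin{proof}
Suppose not. By~\eqref{eq:V}, the numbers $\kappa_k^{-2}$,
$\kappa_{k-1}^{-2}$ and $(1-1/s_k)^{-1}$ all lie in $[1,1.01]$. Let $\E$
denote the mean over $i$ with weights $(x_k^i)^2/s_k$, and put
\[
\alpha_i=\frac{\lambda_i-\mu_k}{R_k},\qquad
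\gamma=\frac{\delta_{k-1}}{R_k},\qquad \beta_i=\alpha_i+\gamma .
\]
By~\eqref{eq:V}, $1\le\gamma^2\le1.01$. By~\eqref{eq:coord}, $x_{k+1}$ is
proportional to $(x_k^i/\alpha_i)_i$ and $x_{k-1}$ to $(\beta_ix_k^i)_i$.
Therefore
\[
\E\alpha^2=1,\qquad \E\alpha^{-2}=\kappa_k^{-2},\qquad
\E\beta^4=\kappa_{k-1}^{-2}\,(\E\beta^2)^2 .
\]
Since $\E\beta^2\le(1+|\gamma|)^2\le4.03$, the standard deviation of
$\beta^2$ is at most $0.403$. That of $\alpha^{-1}$ is at most $1.005$.
Hence $|\mathrm{Cov}(\beta^2,\alpha^{-1})|\le0.41$.

On the other hand, expanding $\beta^2$ gives
\[
\mathrm{Cov}(\beta^2,\alpha^{-1})
=\E(\alpha-\alpha^{-1})+2\gamma\,(1-\E\alpha\;\E\alpha^{-1}).
\]
The first term is at most $0.1$ in modulus, because
$\E(\alpha-\alpha^{-1})^2=\kappa_k^{-2}-1$. The step is outward, so
$s_{k+1}>(1+s_k)/2$, and the angle $\varphi$ between $x_k$ and $x_{k+1}$
satisfies
\[
\cos^2\varphi=\frac{(1+s_k)^2}{4s_ks_{k+1}}<\frac{1+1/s_k}2\le0.505 .
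\]
Thus $|\E\alpha^{-1}|=\kappa_k^{-1}\cos\varphi\le0.715$, while
$|\E\alpha|\le1$. The modulus of the covariance is then at least
$2(1-0.715)-0.1=0.47$, a contradiction.
\end{proof}

Let $\theta=1.01^{-1/4}$. If $m$ of the first $k$ steps are outward,
Lemma~\ref{lm:drop} applies to at least $m-1$ of them. Each ratio
$V_{j+1}/V_j$ enters at most two of the resulting inequalities, so
\begin{equation}\label{eq:Vm}
V_k\le\theta^{m-1}V_0 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:one}]
In this proof $C$ denotes absolute constants. Fix $k\ge2$ and put
$\tau=\exp(-10^{-5}k)$. Let $S$ be the set of initial points of generic
sequences such that
\[
|x_0^i|\ge\tau\ \text{ for all } i,\qquad |\mu_0|\le1/\tau,\qquad
R_j>\tau\ \text{ for } 0\le j\le k .
\]
On $S$ we have $V_0\le2\tau^{-2}$. We estimate $\omega(S)$ by a change of
variables.

We first bound the Jacobian. By Lemma~\ref{lm:volume}, the
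$\omega$-Jacobian of $\calN^k$ is $2^k/\Pi$, where
$\Pi=\prod_{j=1}^k(s_j+1)/(s_j-1)$. Each factor is at most
$(1-1/s_j)^{-2}$. Let $l$ be the last index in $\{1,\dots,k\}$ with
$s_l\le10^4$, if there is one. Then $V_l\ge\tau/100$, and by~\eqref{eq:V}
the factors with $j\le l$ have product at most $(V_0/V_l)^4$. Every other
factor is at most $\exp(3\cdot10^{-4})$. Hence, on $S$,
\begin{equation}\label{eq:Pi}
\Pi\le C\tau^{-12}\exp(3\cdot10^{-4}k).
\end{equation}

Next we locate the image. For $j<k$ we have $\tau<R_{j+1}\le|\delta_j|$,
and so
\[
|\lambda_i-\mu_j|\le2+R_{j+1}+|\delta_j|\le4|\delta_j|/\tau .
\]
By~\eqref{eq:coord}, $|x_k^i|\ge\tau(\tau/4)^k\ge e^{-k^2}$. If $m$ steps
are outward, then~\eqref{eq:Vm} gives
$|\mu_k|\le3R_k/\tau\le L_m|x_k|$, where $L_m=6\tau^{-3}\theta^{m-1}$. So
$(x_k,\mu_k)$ belongs to
\[
\Sigma_m=\{(x,\mu):\ |x^i|\ge e^{-k^2}\text{ for all }i,\ \ |\mu|\le L_m|x|\}.
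\]
Integrating first in $\mu$ and using
$|x|/(1+|x|^2)\le\prod_i\max\{1,|x^i|\}^{-1/n}$, we find
\[
\omega(\Sigma_m)\le2L_m\,(2k^2+2n)^n .
\]

Split $S$ according to the types of the first $k$ steps. On each piece
$\calN^k$ is injective, and there are at most $\binom km$ pieces with $m$
outward steps. Since $(1+\theta)/2\le\exp(-10^{-3})$,
\begin{align*}
\omega(S)&\le C\tau^{-15}\exp(3\cdot10^{-4}k)\,(2k^2+2n)^n
\sum_{m=0}^k\binom km2^{-k}\theta^m\\
&\le C\,(2k^2+2n)^n\,e^{-k/2000}.
\end{align*}
The standard Gaussian measure is at most $\omega$, because
$(1+u^2)|u|e^{-u^2/2}\le\sqrt{2\pi}$ for all real $u$. The conditions on
$x_0$ and $\mu_0$ fail with probability at most $(n+1)\tau$. Therefore
\[
\Pr\Bigl[\min_{j\le k}R_j>\tau\Bigr]
\le(n+1)\tau+C\,(2k^2+2n)^n\,e^{-k/2000}.
\]
This proves part~2, with $c_0=10^{-6}$ and $C_0$ large enough.

Letting $k\to\infty$, we get $\inf_jR_j=0$ for almost every initial point.
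On a generic sequence $R_j>0$, so $\liminf R_j=0$. By~\eqref{eq:coord},
all $x_k$ lie in the smallest invariant subspace that contains $x_0$. The
restriction of $A$ to this subspace has simple eigenvalues.
Lemma~\ref{lm:capture} and Proposition~\ref{pr:zeros}, applied to the
restriction, prove part~1.
\end{proof}

\section{Newton's method for $p$ columns}
\label{sec:many}

In this section, the eigenvalues of $A$ are simple, and we prove
Theorem~\ref{th:main} by induction on $p$. The case $p=1$ is covered by
Theorem~\ref{th:one} and Lemma~\ref{lm:capture}. For $p\ge2$ write
\[
X=\begin{bmatrix}Y&x\end{bmatrix},\qquad
T=\begin{bmatrix}T'&t\\0&\mu\end{bmatrix},\qquad
W=Y_+-Y,\qquad \xi=(x,t,\mu).
\]
The pair $(Y,T')$ follows Algorithm~1 with $p-1$ columns. The remaining
equations in~\eqref{eq:N} are
\begin{equation}\label{eq:last}
(A-\mu I)x_+=\delta x+Yt_++Wt,\qquad Y^Tx_+=-W^Tx,\qquad 2x^Tx_+=1+s .
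\end{equation}
So~\eqref{eq:step}--\eqref{eq:half} hold with $f=Yt_++Wt$.

Fix a Newton sequence $(Y_k,T'_k)$ that converges to a zero $(Y_*,T'_*)$.
By an \emph{orbit} we mean a sequence $(\xi_k)$ that completes it to a
Newton sequence for $p$ columns. The orbit is \emph{regular} if this
Newton sequence is regular, and \emph{bad} if this Newton sequence does
not converge to a zero of $G$. By the induction hypothesis,
Proposition~\ref{pr:zeros} and Fubini's theorem, it suffices to prove two
things: no bounded orbit is bad, and the initial points $\xi_0$ of regular
bad orbits form a null set.

As $k\to\infty$, \eqref{eq:last} tends to the one-column iteration on
$\col(Y_*)^\perp$. This alone is not enough, since a bad orbit might grow
so fast that the perturbation never becomes irrelevant. We shall see that
almost every bad orbit grows at most like $\exp(C(3/2)^k)$, whereas the
perturbation decays like $\exp(-c2^k)$.

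Until Lemma~\ref{lm:shadow}, estimates are asserted for all sufficiently
large $k$, and constants may depend on the orbit. We write
$u\lesssim u'$ for $u\le C^ku'$. The symbol $\eps$ denotes a quantity that
is $O(\exp(-c2^k))$ for some $c>0$, and it may change from one occurrence
to the next. By quadratic convergence, $\|Y-Y_*\|+\|W\|\le\eps$. We put
$a=Y_*^Tx$, and we note that $Y_*^TA=T_*'Y_*^T$.

\begin{lmm}\label{lm:apriori}
Every orbit satisfies
\begin{equation}\label{eq:apriori}
|a|\le\eps|x|,\quad |t|\le\eps\nu|x|,\quad |f|\le\eps\nu|x_+|,\quad
\nu\lesssim\nu_+,\quad \frac{|x|}{\nu}\le5\,\frac{|x_+|}{\nu_+}.
\end{equation}
If $|\mu|\ge100$, then also $|x_+|\le2|x|$ and $\nu_+\le\nu$.
\end{lmm}

\begin{proof}
The first bound follows from~\eqref{eq:half} and
\begin{equation}\label{eq:a}
a_+=(Y_*-Y)^Tx_+-W^Tx .
\end{equation}
Hence the columns of $[\,Y\ \ x/|x|\,]$ are asymptotically orthonormal,
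and the first equation of~\eqref{eq:last} gives
\begin{equation}\label{eq:crude}
|\delta|\,|x|+|t_+|\le2\nu|x_+|+2\|W\|\,|t| .
\end{equation}
By~\eqref{eq:half} and~\eqref{eq:crude}, the quantity $\nu/|x|+|t|/|x|^2$
grows by a factor of at most $12$ per step. In particular
$\nu\lesssim|x|$.

Call $k$ good if $\|W\|\,|t|\le\nu|x|/100$. If $k$ is not good,
\eqref{eq:crude} gives $|t_+|/|x_+|\le204\,\|W\|\,|t|/|x|$. This cannot
hold for all large $k$, for then $|t|/|x|\to0$, which makes $k$ good. So
there are arbitrarily large good indices. At such an index,
\begin{equation}\label{eq:good}
|\delta|\,|x|+|t_+|\le3\nu|x_+| ,
\end{equation}
which implies the last bound in~\eqref{eq:apriori}.

Suppose that $k$ is large and good and that $|\mu|\ge100$. By the last two
equations of~\eqref{eq:last}, the component of $x_+$ in $\col(X)$ has norm
at most $(1+o(1))|x|$. By the first equation, the orthogonal component has
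norm at most $(|x_+|+\nu|x|/100)/|\mu|$. Thus $|x_+|\le2|x|$. Multiplying
the first equation by $x^T/s$ now yields
\[
\Bigl|\mu_+-\frac{s-1}{2s}\,\mu\Bigr|\le2+o(\nu)+\frac{\nu}{100}
\le\frac{|\mu|}{20}.
\]
Hence $\nu_+\le\nu$, and $\nu\le5\nu_+$ if $s\ge2$.

If $s<2$ or $|\mu|<100$, then $\nu\lesssim1$. So $\nu\lesssim\nu_+$ at
every large good index, and~\eqref{eq:good} gives
$|t_+|\lesssim\nu_+|x_+|$. Since $\|W_+\|\le\eps$, the next index is good
too. Thus all large indices are good.

Finally, multiply the first equation of~\eqref{eq:last} by $Y_*^T$:
\[
Y_*^TY\,t_+=(T_*'-\mu I)a_+-\delta a-Y_*^TWt .
\]
It follows that $|t_+|\le\eps\nu|x_+|$, which gives the bounds on $t$ and
$f$.
\end{proof}

Lemma~\ref{lm:capture} therefore applies to every orbit. When
$(x_k,\mu_k)$ converges to an eigenpair with $|x|=1$, the
bounds~\eqref{eq:apriori} give $a_k\to0$ and $t_k\to0$, and the orbit is
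not bad. Hence bounded orbits are not bad. Moreover, a bad orbit has
$\liminf R_k>0$, so that $R\ge c\nu$. By~\eqref{eq:res}
and~\eqref{eq:apriori} it then satisfies
$|\delta|\,|z|\ge c'\nu_+|x_+|$. Since $|z|\le|x_+|$ and
$|\delta|\le\nu+\nu_+$, we obtain
\begin{equation}\label{eq:bad}
\nu_+\lesssim|\delta|\lesssim\nu_+,\qquad |x_+|\lesssim|z|\le|x_+|
\qquad\text{on every bad orbit.}
\end{equation}

We next show that on a bad orbit $\mu_k$ remains sensitive to the initial
point. Let $P_k$ be the orthogonal projector onto $\col(Y_k)^\perp$. A dot
denotes the derivative with respect to $\xi_0$ in a direction $\dot\xi_0$,
the sequence $(Y_k)$ being fixed.

\begin{lmm}\label{lm:var}
On a regular bad orbit, for each large $k$ there is a direction
$\dot\xi_0$ such that $P_k\dot x_k=0$, $\dot\mu_k=1$ and
$|\dot\xi_0|\le e^{Ck^2}|x_k|$.
\end{lmm}

\begin{proof}
Put $N=|\dot x|+|x|\,|\dot\mu|/\nu$. We claim that, for large $k$, the
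inequalities
\begin{equation}\label{eq:cone}
|\dot a|\le e^{-k^2}N,\qquad |\dot t|\le\nu N
\end{equation}
imply the same inequalities at step $k+1$, together with $N\lesssim N_+$.
The constants do not depend on the direction.

Differentiating~\eqref{eq:res} gives
\begin{equation}\label{eq:lin}
\dot\delta z+\delta\dot z=Y\dot t_++W\dot t-(A-\mu_+I)\dot x_++\dot\mu_+x_+,
\qquad z^T\dot z=x_+^T\dot x_+ .
\end{equation}
Let $L=N_++|\dot t_+|/\nu_++\|W\|N$. The right-hand side of the first
equation has norm $\lesssim\nu_+L$. Multiply this equation by $z^T$, and
use the second equation and~\eqref{eq:bad}. This gives
$|\dot\delta|\,|x_+|\lesssim\nu_+L$, and then $|\dot z|\lesssim L$. With
the last bound in~\eqref{eq:apriori} we conclude that $N\lesssim L$.
Differentiating~\eqref{eq:a} now gives $|\dot a_+|\le\eps L$. Multiplying
the first equation of~\eqref{eq:lin} by $Y_*^T$ gives
\[
Y_*^TY\,\dot t_+=\dot\delta\,(a_+-a)+\delta\,(\dot a_+-\dot a)
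-Y_*^TW\dot t+(T_*'-\mu_+I)\dot a_+-\dot\mu_+a_+ ,
\]
whence $|\dot t_+|/\nu_+\lesssim(\eps+e^{-k^2})L$. The last two terms in
the definition of $L$ are thus $o(1)L$. So $L\le2N_+$, and the claim
follows.

Fix a large index $K$. By regularity, $\dot\xi_0\mapsto\dot\xi_K$ is
invertible. The directions with $\dot a_K=0$ and $\dot t_K=0$ therefore
form a space of dimension $n-p+2$. They satisfy~\eqref{eq:cone} for all
$k\ge K$, and
\[
|\dot\xi_0|\le CN_K\le e^{Ck^2}N_k .
\]
By~\eqref{eq:cone}, $|(I-P_k)\dot x_k|\le N_k/2$, and so
$N_k\le2(|P_k\dot x_k|+|x_k|\,|\dot\mu_k|)$. Hence the map from this space
to $(P_k\dot x_k,\dot\mu_k)\in\col(Y_k)^\perp\times\rr$ is injective. It is
onto because the dimensions agree. The preimage of $(0,1)$ is the required
direction.
\end{proof}

The following elementary fact turns sensitivity into a statement about
almost every orbit.

\begin{lmm}\label{lm:log}
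For each $k$ let $\psi_k$ be a quotient of polynomials on $\rr^q$ of degree
at most $D^k$, where $D$ is a constant. For almost every $\xi$ one has
$|\nabla\psi_k(\xi)|\le e^{k^2}|\psi_k(\xi)|$ for all large $k$.
\end{lmm}

\begin{proof}
We may assume $\psi_k\not\equiv0$. On almost every line parallel to a
coordinate axis, $\psi_k$ is a nonzero rational function with at most
$2D^k$ complex zeros and poles. Its logarithmic derivative is at most
$2D^k$ divided by the distance to the nearest of them. It therefore
exceeds $e^{k^2}/q$ only on a set of length at most $8qD^{2k}e^{-k^2}$.
Apply Fubini's theorem and the Borel--Cantelli lemma on each cube.
\end{proof}

Let $P_*$ be the orthogonal projector onto $\col(Y_*)^\perp$, and put
$M_k=\exp(1.6^k)$.

\begin{lmm}\label{lm:growth}
For almost every $\xi_0$ whose orbit is regular and bad, and all large $k$,
\begin{equation}\label{eq:tame}
\max\bigl\{|\xi_k|,\ \|J(X_k,\mu_k)^{-1}\|,\ |\delta_k|^{-1},\
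|P_*z_k|^{-1}\bigr\}\le M_k,\qquad |a_k|\le\exp(-1.9^k).
\end{equation}
\end{lmm}

\begin{proof}
Let $B=B_k$ be the compression of $A$ to $\col(Y_k)^\perp$. Its eigenvalues
tend to distinct eigenvalues of $A$, so they are uniformly separated. Let
$d$ be the distance from $\mu$ to the spectrum of $B$, and put
\[
v=P_kx,\qquad \chi=v^T(B-\mu I)^{-1}v .
\]
The maps $\xi_k\mapsto\xi_{k+1}$ are rational of bounded degree. So
Lemma~\ref{lm:log} applies to $\chi_k$, and to the differences between
$\mu_k$ and the eigenvalues of $B_k$, as functions of $\xi_0$. In the
direction given by Lemma~\ref{lm:var}, these differences have derivative
$1$, and $\dot\chi=|(B-\mu I)^{-1}v|^2\ge|x|^2/(4\nu^2)$. Hence, outside a
null set of initial points,
\begin{equation}\label{eq:dchi}
d\ge e^{-Ck^2}|x|^{-1},\qquad |\chi|\ge e^{-Ck^2}\nu^{-2}.
\end{equation}

Consider a step with $|\mu|<100$, and put $y=P_kx_+$.
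By~\eqref{eq:last} and~\eqref{eq:apriori}, $|x_+-y|\le\eps|x|$ and
\begin{equation}\label{eq:comp}
(B-\mu I)y=\delta v+\zeta,\qquad |\zeta|\le\eps|x|,\qquad
|v^Ty|\le2|x|^2 .
\end{equation}
Use coordinates in an orthonormal eigenbasis of $B$, and let $i$ index an
eigenvalue nearest to $\mu$. Since $|\delta|\le C\nu_+$, the other
coordinates of $y$ are at most $C\nu_+|x|$ in modulus. The last bound
in~\eqref{eq:comp} then gives $|v^iy^i|\le C\nu_+|x|^2$. Multiplying the
$i$th equation by $y^i$, we get
\[
d\,|y^i|^2\le C\nu_+^2|x|^2+\eps|x|\,|y^i| ,
\]
so that $|y^i|\le C\nu_+|x|\,d^{-1/2}+\eps|x|/d$. With~\eqref{eq:dchi},
\[
|x_+|/\nu_+\le e^{Ck^2}|x|^{3/2}+\eps|x|^2 .
\]
At a step with $|\mu|\ge100$, Lemma~\ref{lm:apriori} gives
$|x_+|/\nu_+\lesssim|x|/\nu$. In both cases, the numbers
$b_k=\max\{0,\log(|x_k|/\nu_k)\}$ satisfy
\[
b_{k+1}\le\max\bigl\{\tfrac32b_k+Ck^2,\ 2b_k-c2^k\bigr\}.
\]
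For $\tilde b_k=2^{-k}b_k$ this reads
$\tilde b_{k+1}\le\max\{\frac34\tilde b_k+o(1),\,\tilde b_k-c/2\}$, so
$\tilde b_k\to0$. The second term of the maximum is then eventually
negative, and $b_k=O((3/2)^k)$.

It remains to bound $\nu$. If $|\mu|\ge100$, then $\nu_+\le\nu$. If
$|\mu|<100$, then~\eqref{eq:comp} gives
$\delta\chi=v^Ty-v^T(B-\mu I)^{-1}\zeta$. By~\eqref{eq:dchi}, it follows
that $|\delta|\le e^{Ck^2}|x|^3$, where $|x|\le101\,e^{b_k}$. Thus $\nu$ is
at most $\exp(C(3/2)^k)$, and bounds of the same form follow for $|x|$,
$|t|$, $1/d$ and $1/|\chi|$. Since
\[
|\det J(X,\mu)|=\det(Y^TY)\,|\det(B-\mu I)|\,|\chi| ,
\]
Cramer's rule gives such a bound for $\|J(X,\mu)^{-1}\|$ as well. The
remaining claims follow from~\eqref{eq:bad}, from $|a|\le\eps|x|$, and
from $|P_*z|\ge|z|-|a|-|a_+|$.
\end{proof}

The last step compares orbits of such moderate growth with exact
one-column sequences. From here on, constants depend only on $A$ and on
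the fixed sequence $(Y_k)$.

\begin{lmm}\label{lm:shadow}
For all sufficiently large $K$, the values $\xi_K$ of the bad orbits that
satisfy~\eqref{eq:tame} for every $k\ge K$ form a null set.
\end{lmm}

\begin{proof}
Let $g$ be the map~\eqref{eq:G} for one column and for the restriction of
$A$ to $\col(Y_*)^\perp$, and let $h$ be its quadratic part. Put
$w_k=(P_*x_k,\mu_k)$. By Fubini's theorem we may fix $a_K$ and $t_K$ and
show that the corresponding values $w_K$ form a null set.

Let $(\xi_k)$ and $(\xi'_k)$ be two such orbits, and let
$\ell=|w_K-w'_K|=|\xi_K-\xi_K'|$. The step $\xi_{k+1}-\xi_k$ is
$J(X_k,\mu_k)^{-1}$ applied to a quadratic polynomial in $\xi_k$ with
bounded coefficients. By~\eqref{eq:tame} and the identity
$J^{-1}-J'^{-1}=J^{-1}(J'-J)J'^{-1}$, the distance between the two orbits
grows by a factor of at most $M_k^C$ at step $k$. Since
$\prod_{j<k}M_j\le M_k^2$,
\begin{equation}\label{eq:lip}
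|\xi_k-\xi'_k|\le M_k^C\,\ell\qquad(k\ge K).
\end{equation}
Because $P_*$ commutes with $A$, equation~\eqref{eq:res} gives
\begin{gather*}
g(w_{k+1})=h(w_{k+1}-w_k)+\rho_k,\\
\rho=\Bigl(P_*\bigl((Y-Y_*)t_++Wt\bigr),\
\tfrac12\bigl(|a_+-a|^2-|a_+|^2\bigr)\Bigr).
\end{gather*}
By~\eqref{eq:tame} and~\eqref{eq:lip},
\[
|\rho_k|\le M_k^C\exp(-1.9^k),\qquad
|\rho_k-\rho'_k|\le M_k^C\exp(-1.9^k)\,\ell .
\]
The determinant of $\D h(w_{k+1}-w_k)$ is $\pm\delta_k^{n-p}|P_*z_k|^2$, so
its inverse $\Gamma_k$ has norm at most $M_k^C$.

We look for a sequence $\hat w_k=w_k+\eta_k$, $k\ge K$, that satisfies the
exact Newton equation $g(\hat w_{k+1})=h(\hat w_{k+1}-\hat w_k)$. Since $g$
and $h$ are quadratic, this means
\begin{equation}\label{eq:fix}
\eta_k=\eta_{k+1}-\Gamma_k\bigl[\rho_k+\D g(w_{k+1})\eta_{k+1}
+h(\eta_{k+1})-h(\eta_{k+1}-\eta_k)\bigr].
\end{equation}
Put $\sigma_k=\exp(-1.8^k)$, and use the norm
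$\sup_{k\ge K}|\eta_k|/\sigma_k$ on sequences. For every $C$,
\[
M_k^C\bigl(\exp(-1.9^k)+\sigma_{k+1}+\sigma_k^2\bigr)=o(\sigma_k).
\]
Hence, for large $K$, the right-hand side of~\eqref{eq:fix} maps the unit
ball into itself with Lipschitz constant at most $1/2$, and it has a
unique fixed point there. For the same reason, replacing $(\xi_k)$ by
$(\xi'_k)$ changes this map by at most $\ell$ on the unit ball. The two
fixed points thus differ by at most $2\ell$, and
\[
|\hat w_K-\hat w'_K|\ge\ell-2\sigma_K\ell\ge\ell/2 .
\]
So $w_K$ is a Lipschitz function of $\hat w_K$.

The sequence $(\hat w_k)$ does not converge to a zero of $g$. Otherwise
$(x_k,\mu_k)$ would converge to the same eigenpair, and the orbit would
not be bad. Consequently, Newton's method for $g$ started at $\hat w_K$
either meets a singular Jacobian or fails to converge to a zero. By
Theorem~\ref{th:one}, the points $\hat w_K$ form a null set. Their
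Lipschitz image in the same space is null too.
\end{proof}

By Lemma~\ref{lm:growth}, almost every regular bad orbit passes through
one of the countably many null sets of Lemma~\ref{lm:shadow}. At the
initial point of a regular orbit, the map $\xi_0\mapsto\xi_K$ is a local
diffeomorphism. The initial points of regular bad orbits therefore form a
null set. This completes the induction and the proof of
Theorem~\ref{th:main}.

\section{Conclusion}
\label{sec:conclusion}

For a real symmetric matrix with simple eigenvalues, the ordinary Newton
method for $AX=XT$, $X^TX=I$, with $T$ triangular, converges from almost
every initial point to a zero of Oja's vector field. Like Oja's flow, it
reaches an orthonormal basis of an invariant subspace without a good
initial guess and without orthogonalization, and its final rate is
quadratic. With $p=n$ it computes the whole spectral decomposition. With
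$p=1$ the eigenvalues may be multiple, and for $\|A\|\le1$ and a Gaussian
start the number of steps needed for a given residual is bounded, with
high probability, independently of the spectrum.

Algorithm~1 is not the geometric Newton method of~\cite{AIDV09}, and we
have proved nothing about the global behavior of that iteration. Unlike
the flow, Algorithm~1 does not select the principal subspace: every zero
of $G$ attracts an open set. The constants in Theorem~\ref{th:one} have
not been optimized, and we do not know whether the term $n\log2n$ is
needed. A bound on the number of steps for $p>1$, the case of multiple
eigenvalues for $p>1$, and the effect of rounding errors are left open.

\end{document}
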